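# Static impulsive observers for incrementally dissipative Lipschitz systems, and an obstruction to smooth corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an autonomous, globally Lipschitz system with a linear output admits an impulsive observer made of one copy of the system and a static reset map, with no further state and no clock. The observer must converge globally and exponentially and be input-to-state stable (ISS) for all sampling sequences whose intervals lie between suitable positive bounds. It is shown that (i) such an observer exists if and only if the system is incrementally strictly dissipative with respect to the squared output difference, and (ii) every rate below the detectability exponent is attained under sufficiently frequent sampling. The reset map is allowed to be discontinuous, and a degree argument shows that it cannot always be chosen of class $\mathcal C^1$. A smooth planar example has static impulsive observers of every rate, but no time-invariant, locally Lipschitz, continuous-time ISS observer whose state is the estimate.

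**keywords** Dissipativity, impulsive systems, detectability, full-order observers, measurement uncertainty, topological degree

## 1 Introduction

A full-order observer copies the system and corrects the copy by a static function of the estimate and the measurement. For sampled measurements, one line of work starts from a continuous-time observer and adds an inter-sample predictor [1, 2]. Another computes gains for Lipschitz systems from matrix inequalities [3, 4]. Schaum, Feketa, Meurer and Moreno [5], building on the dissipative design of [6], reset the measured part of the estimate with a constant gain. They obtain ISS from quadratic dissipativity conditions together with a lower and an upper bound on the sampling intervals. These conditions are sufficient. They leave open how far the architecture reaches, and whether impulsive corrections can achieve anything that continuous ones cannot.

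Sontag and Wang [7] showed that incremental output-to-state stability is necessary for a robust full-order observer. Storage function characterizations of this property are given in [8]. In discrete time it is also sufficient if the estimator may store past data and optimize over them [9]. The Luenberger observers of [10] require a distinguishability condition and run in a larger state space. For full-order observers, the Riemannian design [11] needs a geometric condition on the output map in addition to differential detectability, and without it guarantees only local convergence. To the author's knowledge, detectability alone has not been shown to yield a global observer whose only state is the estimate.

The present work settles this question for autonomous, globally Lipschitz systems with linear output and exponential convergence. Theorem 1 shows that the architecture of [5] becomes universal once the constant gain is replaced by a bounded, possibly discontinuous gain acting on the whole estimate. Incremental dissipativity is then necessary and sufficient. The reset map is told neither the time nor the length of the last sampling interval, and it tolerates errors in its own output. Theorem 2 gives an index condition on the equilibria that excludes smooth corrections and, in the plane, all time-invariant, locally Lipschitz continuous-time ISS observers of full order. An example satisfies the hypotheses of both theorems. The picture parallels stabilization, where Brockett's condition [12] obstructs smooth feedback and sampled discontinuous feedback removes the obstruction [13].

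Three ingredients of the construction are borrowed: a moving horizon correction [9], the zooming of a finite alphabet [14], and the idea, going back to Witsenhausen [15], of passing information through a state variable.

## 2 Problem formulation

### 2.1 Observation problem

The systems under study are
$$\dot x=f(x)+d(t),\qquad y_k=Cx(t_k)+w_k,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is globally Lipschitz with constant $\ell>0$, and $C\in\mathbb R^{m\times n}$ has rank $m$ with $1\le m<n$. Norms are Euclidean, and the output is scaled so that $\|C\|=1$. The sampling instants satisfy $t_0=0$ and
$$0<T_{min}\le t_{k+1}-t_k\le T_{max}.\tag{2}$$
For a map $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, let $\hat x$ be the left-continuous solution of
$$\dot{\hat x}=f(\hat x)\quad(t\ne t_k),\qquad \hat x(t_k^+)=g(\hat x(t_k),y_k)+v_k.\tag{3}$$
Here $v_k$ represents rounding and integration errors. Put $e=\hat x-x$ and $D=\|d\|_\infty+\|w\|_\infty+\|v\|_\infty$. System (3) is called a *static impulsive observer with rate $\lambda>0$* if there are constants $M,\gamma$ such that
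$$|e(t)|\le Me^{-\lambda t}|e(0)|+\gamma D\qquad\forall\,t\ge0\tag{4}$$
for all initial states, all bounded disturbances and all sequences (2).

The flow of $f$ is denoted by $\varphi_t$. Gronwall's inequality gives
$$\begin{aligned}|\varphi_tp-\varphi_tq-(p-q)|&\le(e^{\ell|t|}-1)|p-q|,\\ |\varphi_tp-p-tf(p)|&\le|t|(e^{\ell|t|}-1)|f(p)|.\end{aligned}\tag{5}$$

### 2.2 Notions from dissipativity theory

For $p,q\in\mathbb R^n$ write $\Delta(t)=\varphi_tp-\varphi_tq$. The system is *incrementally strictly dissipative* if there are a storage function $\mathcal S$ and constants $c_1,c_2,c_3>0$ such that $c_1|p-q|^2\le\mathcal S(p,q)\le c_2|p-q|^2$ and
$$\mathcal S(\varphi_tp,\varphi_tq)\le\mathcal S(p,q)+\int_0^t\big(-c_3|\Delta|^2+|C\Delta|^2\big)\,\mathrm d\tau\tag{6}$$
for all $p,q$ and $t\ge0$. The hypotheses of [5] imply (6) with a quadratic form in $p-q$.

The system is *exponentially detectable with rate $\kappa>0$* if, for some $K\ge1$, all $p,q$ and all $t\ge0$,
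$$|\Delta(t)|\le Ke^{-\kappa t}|\Delta(0)|+K\max_{[0,t]}|C\Delta|.\tag{7}$$
The supremum of these rates is the *detectability exponent*. The next lemma is a standard available storage argument [16, 8], included for completeness.

**Lemma 1.** *The system is incrementally strictly dissipative if and only if it is exponentially detectable.*

**Proof.** Under (6), along any pair of solutions $\dot{\mathcal S}\le-(c_3/c_2)\mathcal S+|C\Delta|^2$ in the sense of measures. This gives (7).

Conversely, choose $\tau$ with $Ke^{-\kappa\tau}\le1/4$. For $0<u\le\tau$,
$$\max_{[0,\tau]}|C\Delta|\le u\ell e^{\ell\tau}|\Delta(0)|+u^{-1/2}\|C\Delta\|_{L^2(0,\tau)}.$$
With $u$ small, (7) yields $|\Delta(\tau)|^2\le\frac12|\Delta(0)|^2+A_0\int_0^\tau|C\Delta|^2$ for a constant $A_0$. Summation over consecutive intervals gives a constant $A$ with
$$|\Delta(t)|^2+\int_0^t|\Delta|^2\le A\Big(|\Delta(0)|^2+\int_0^t|C\Delta|^2\Big).$$
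Hence
$$\mathcal S(p,q)=\sup_{t\ge0}\Big[A^{-1}|\Delta(t)|^2+\int_0^t\big(A^{-1}|\Delta|^2-|C\Delta|^2\big)\Big]$$
lies between $A^{-1}|p-q|^2$ and $|p-q|^2$. Restricting the supremum to times beyond a given one proves (6). $\Box$

## 3 Static impulsive observer

In this section (7) is assumed. Fix $0<\lambda<\bar\lambda<\kappa$, a unit vector $b$ with $|Cb|=1$, and $h\in(0,1/10]$ with $e^{12(\ell+\kappa)h}\le5/4$. In particular $\ell h<1/50$.

Whatever the observer remembers has to be stored in the estimate. To this end the estimate is displaced from an internal estimate $z$ by $\pm rb$, so that the next innovation reveals the scale $r$. At a known scale, finitely many symbols and the elapsed time can be stored through the choice of the orbit on which the estimate travels. These symbols hold a record of residuals, from which $z$ is corrected.

The main difficulty is that the true error can imitate or cancel the displacement. The reset map therefore cannot know whether it wrote what it reads. Lemmas 6 and 7 show that false readings do not prevent convergence.

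### 3.1 Storing symbols on orbits

**Lemma 2.** *Let $Q$ be a finite set and $0<\varepsilon\le h/2$. There is $\delta\in(0,\varepsilon)$ such that for every $r>0$ there is a map $W:\mathbb R^n\times Q\to\mathbb R^n$ with $|W(z,\alpha)-z|\le\varepsilon r$ and, for $s,s'\in[0,5h]$,*
$$|\varphi_sW(z,\alpha)-\varphi_{s'}W(z',\alpha')|\le10\delta r\ \Longrightarrow\ \alpha=\alpha',\ \ |s-s'|\le\varepsilon.\tag{8}$$

**Proof.** *Speed.* There is $c_f>0$ such that every closed ball of radius $\rho$ contains a point where $|f|\ge c_f\rho$. To see this, let $p$ be the center, take $q$ with $|p-q|=\rho$ and $C(p-q)=0$, and put $F=\max\{|f(p)|,|f(q)|\}$. Choose $\tau$ with $Ke^{-\kappa\tau}\le1/2$. On $[0,\tau]$ one has $|\Delta-\Delta(0)|\le AF$ with $A=2\tau e^{\ell\tau}$. Then (7) gives $\rho-AF\le\rho/2+KAF$, as claimed.

*Seeds.* Put $\rho=\varepsilon r$ and enumerate the pairs $(z,\alpha)\in\mathbb Q^n\times Q$. Labeled points, called seeds, are chosen inductively. A pair is skipped if an earlier seed $p'$ with label $\alpha$ satisfies $|\varphi_up'-z|\le\rho/2$ for some $|u|\le\varepsilon/4$. Otherwise a seed $p$ with label $\alpha$ is added such that
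$$|p-z|\le\rho/4,\qquad|f(p)|\ge c_f\rho/16,\qquad|p-\varphi_up'|\ge\delta'\rho\tag{9}$$
for all earlier seeds $p'$ and all $|u|\le6h$. It must be shown that this is possible with a constant $\delta'>0$ independent of $r$ and of the step.

If $p'$ precedes $p''$ and both have the same label, then $|\varphi_up'-p''|>\rho/4$ for $|u|\le\varepsilon/4$. Therefore $|\varphi_{u'}p'-\varphi_{u''}p''|>\rho/5$ whenever $u',u''\in[-6h,6h]$ differ by at most $\varepsilon/4$. Split $[-6h,6h]$ into intervals of length at most $\varepsilon/4$. A packing argument for each interval and each label shows that at most $N_0=N_0(n,|Q|,h/\varepsilon)$ of the earlier arcs $\varphi_{[-6h,6h]}p'$ meet the ball $B(z,\rho/2)$.

Choose $p_0\in B(z,\rho/8)$ with $|f(p_0)|\ge c_f\rho/8$, and put $\rho_0=\rho\min\{1/16,\,c_f/(128\ell)\}$. On $B(p_0,2\rho_0)$ one has $|f-f(p_0)|\le|f(p_0)|/8$. By (5), a chord joining two points of one arc in this ball has the form $u(f(p_0)+\zeta)$ with $|\zeta|\le|f(p_0)|/2$. Its component along $f(p_0)$ is thus at least a third of its length.

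Take $N_0+1$ equally spaced points on a segment of length $\rho_0$ that starts at $p_0$ and is orthogonal to $f(p_0)$. Put $\delta'\rho=\rho_0/(10N_0)$. An arc passing within $\delta'\rho$ of two of these points would have a chord of length at least $8\delta'\rho$ whose component along $f(p_0)$ is at most $2\delta'\rho$. This is impossible, so one of the points satisfies (9).

*The map $W$.* By density, for every $(z,\alpha)\in\mathbb R^n\times Q$ there are a seed $p$ with label $\alpha$ and $|u|\le\varepsilon/4$ with $|\varphi_up-z|\le\rho$. Set $W(z,\alpha)=\varphi_up$. If the two points in (8) come from different seeds, their distance is at least $\frac45\delta'\rho$ by (9). If they come from the same seed, then $\alpha=\alpha'$. If in addition $|s-s'|>\varepsilon$, their distance is at least $\frac35\cdot\frac\varepsilon2\cdot\frac{c_f\rho}{16}$ by (5). Hence (8) holds for small $\delta$. $\Box$

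A point $\xi$ *carries the tag* $(\alpha,s)$ if $s\in[0,h]$ and $|\xi-\varphi_sW(z,\alpha)|\le\delta r$ for some $z$. For each point that carries a tag, one such tag is fixed and called its *reading*. By (8), if $\xi$ carries $(\alpha,s)$, then its reading has the label $\alpha$ and a time within $\varepsilon$ of $s$. A point $p$ is *clear* if no point within $\delta r$ of $\varphi_{[0,h]}p$ carries a tag.

**Lemma 3.** *For every $p$ there is $a\in[0,4h]$ such that all points within $\delta r$ of $\varphi_{[a,a+h]}p$ are clear.*

**Proof.** Let $\mathcal M$ be the set of points $\varphi_sW(z,\alpha)$ with $s\in[0,h]$. By (5) it suffices that no point of $\varphi_{[a,a+2h]}p$ is within $4\delta r$ of a point of $\mathcal M$. If $a=0$ fails, then $|\varphi_up-\varphi_sW(z,\alpha)|\le4\delta r$ for some $u\in[0,2h]$ and $s\in[0,h]$. For $u'\in[2h,4h]$, the point $\varphi_{u+u'}p$ is then within $5\delta r$ of $\varphi_{s+u'}W(z,\alpha)$, where $s+u'\in[2h,5h]$. By (8) it is not within $4\delta r$ of a point of $\mathcal M$. So $a=u+2h$ works. $\Box$

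### 3.2 Correction from a record of residuals

Choose $H\ge2$ so large that, with $\theta=e^{-\kappa H}$,
$$6K\theta\le e^{-\bar\lambda(H+1)}.\tag{10}$$
Put $G=e^{(\ell+\kappa)(H+1)}$ and suppose that $T_{max}\le\min\{h,\theta/(\ell G)\}$.

A *record* is a finite list $R=((s_i,\mu_i))_{i=1}^j$ with $s_i\in[T_{min},T_{max}]$ and $\mu_i\in\mathbb R^m$. Write $S_i=s_1+\dots+s_i$. The record is *full* if $H\le S_j\le H+1$. For a full record and $z\in\mathbb R^n$, put $p=\varphi_{-S_j}z$, select a minimizer $\zeta$ of
$$V(\zeta)=\theta|\zeta-p|+\max_i|C(\varphi_{S_i}\zeta-\varphi_{S_i}p)-\mu_i|,$$
and define $\Gamma(z,R)=\varphi_{S_j}\zeta$.

**Lemma 4.** *It holds that $|\Gamma(z,R)-z|\le G\theta^{-1}\max_i|\mu_i|$. If $x\in\mathbb R^n$ satisfies $|C(\varphi_{S_i-S_j}x-\varphi_{S_i-S_j}z)-\mu_i|\le\vartheta$ for all $i$, then*
$$|\Gamma(z,R)-x|\le5K\theta\,|\varphi_{-S_j}x-\varphi_{-S_j}z|+4K\vartheta.$$

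**Proof.** The first claim follows from $V(\zeta)\le V(p)$. For the second, put $q=\varphi_{-S_j}x$ and $A=|q-p|$. From $V(\zeta)\le V(q)\le\theta A+\vartheta$ one obtains
$$\theta|\zeta-q|\le2\theta A+\vartheta,\qquad|C(\varphi_{S_i}\zeta-\varphi_{S_i}q)|\le\theta A+2\vartheta.$$
Every time in $[0,S_j]$ is within $T_{max}$ of some $S_i$. The second bound therefore holds on the whole interval after adding $\ell T_{max}G|\zeta-q|\le\theta|\zeta-q|$. Applying (7) to $\zeta$ and $q$ completes the proof. $\Box$

### 3.3 The reset map

The parameters are fixed in the following order. Put $K_1=7G^2$, define $H_1$ by $2K_1e^{-(\bar\lambda-\lambda)H_1}=1$, and choose $H_2\ge1$ with
$$6KK_1e^{-\kappa H_2}\le\omega:=e^{-\lambda(H_1+H_2+1)}.$$
Then set
$$G_2=e^{\ell(H_2+1)},\qquad K_2=4G_2\Big(\frac{H_2+1}h+1\Big),\qquad K_3=2K_1G_2+1,$$
$$c=\frac{\omega}{3(K+1)(K_2+2)},\qquad T_{max}=\min\Big\{h,\ \frac\theta{\ell G},\ \frac c{48\ell K_1K_3}\Big\}.\tag{11}$$
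Now let $T_{min}\in(0,T_{max}]$ be arbitrary, and put
$$P=\Big\lceil\frac h{T_{min}}\Big\rceil+1,\qquad\varepsilon=\min\Big\{\frac h2,\ \frac c{16},\ \frac1{10P(1+\ell)}\Big\},\qquad\beta=\frac{\varepsilon\theta}G,$$
$$K_4=\frac{5K_1K_3}\beta,\qquad H_3=\frac1{\bar\lambda}\ln\frac{2K_1K_3}{\beta c}.$$
Choose an integer $N\ge P$ with
$$2K_1K_4\,e^{\lambda(H_1+H_2+H_3)}\le e^{(\bar\lambda-\lambda)NT_{min}}.\tag{12}$$

Lemma 2 is used twice. *Coarse tags* have accuracy $\varepsilon$ and labels $(\sigma,\iota)\in\{\pm1\}\times\{0,\dots,N\}$, consisting of a sign and a counter. Their constant and maps are denoted by $\delta_1$ and $W_1$. The word "clear" always refers to coarse tags. Choose
$$\Lambda\ge\max\{16,\ 1/\beta,\ 10P/\delta_1,\ 4K_1K_4/(\beta c)\},$$
and call the numbers $r=\Lambda^j$, $j\in\mathbb Z$, *levels*. Each level has its own tags.

*Fine tags* have accuracy $\eta\in(0,\varepsilon)$ and labels $(o,R)$. The offset $o$ belongs to a finite $\eta$-net of the ball $\{|o|\le\varepsilon\}$. The record $R$ is possibly empty and has total time less than $H$. Its entries belong to finite $\eta$-nets of $[T_{min},T_{max}]$ and of $\{|\mu|\le\beta\}$. There are finitely many such labels. The constant and maps of the fine tags are $\delta_2$ and $W_2$.

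The number $\eta$ is taken small enough for the finitely many requirements that arise below. Constants in $O(\cdot)$ may depend on the parameters fixed before $\eta$. They do not depend on $\eta$, the level, the signals or the sampling sequence.

*Writing* $(z,\sigma,\iota,R)$ at level $r$ means the following. Compute $p=W_1(z+\sigma rb,(\sigma,\iota))$, select $o$ in the net with $|p-z-r(\sigma b+o)|\le\eta r$, and return $\xi^+=W_2(p,(o,R))$. Then
$$|\xi^+-p|\le\eta r,\qquad|\xi^+-z-r(\sigma b+o)|\le2\eta r,\qquad|\xi^+-z-\sigma rb|\le2\varepsilon r.\tag{13}$$

If $\xi$ has a coarse reading $((\sigma,\iota),s')$ and a fine reading $((o,R),s)$ at level $r$, its *decoded state* is
$$z=\varphi_s\big(\varphi_{-s}\xi-r(\sigma b+o)\big),\qquad\text{so that}\quad|\xi-z-\sigma rb|\le(2\ell s+\varepsilon)r\tag{14}$$
by (5). The pair $(\xi,y)$ is *legible at level $r$* if both readings exist, $|s-s'|\le2\varepsilon$, and $|y-Cz|\le\beta r$. In that case the innovation $\nu=C\xi-y$ satisfies
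$$\tfrac34r\le|\nu|\le\tfrac54r.\tag{15}$$
Hence a pair is legible at no more than one level.

**Definition of $g(\xi,y)$.** If $\nu=0$, put $g(\xi,y)=\xi$.

If the pair is legible at level $r$, append to $R$ the net points nearest to $s$ and to $(y-Cz)/r$. If this makes the record full, multiply its residuals by $r$, put $z^+=\Gamma(z,R)$, and empty the record. Otherwise put $z^+=z$. In both cases $|z^+-z|\le\varepsilon r$ by Lemma 4. One of two actions follows.

- **Release.** If $\iota=N$ and $z^+$ is clear at level $r$, return $z^+$.
- **Continuation.** Otherwise write $(z^+,\sigma,\min\{\iota+1,N\},R)$ at level $r$.

If $\nu\ne0$ and the pair is not legible at any level, the third action is taken.

- **Start.** Let $r$ be the level with $\Lambda|\nu|\le r<\Lambda^2|\nu|$. Let $\sigma$ be opposite to the sign in the coarse reading of $\xi$ at this level, or $+1$ if there is no such reading. Put $z^+=\xi$ and write $(z^+,\sigma,0,\emptyset)$ at level $r$.

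By (13) and (14), the jumps satisfy
$$\begin{aligned}|g-\xi-\sigma rb|&\le2\varepsilon r&&\text{(start)},\\|g-\xi|&\le(2\ell s+4\varepsilon)r&&\text{(continuation)},\\|g-\xi+\sigma rb|&\le(2\ell s+2\varepsilon)r&&\text{(release)}.\end{aligned}\tag{16}$$
In particular, $|g-\xi|\le2r\le2\Lambda^2|\nu|$.

### 3.4 Convergence in the presence of disturbances

A subscript $k$ denotes the value at $t_k$. Further, $\hat x_k^+=g(\hat x_k,y_k)$, $\nu_k=C\hat x_k-y_k$ and $\nu_k^+=C\hat x_k^+-y_k$.

Suppose that the action at sample $k$ has level $r$. The *run from $k$* lasts until the first of two events. It is *released* at a release of level $r$, which may be the action at $k$ itself. It *breaks* at a later sample that is not legible at level $r$. Nothing is assumed about the origin of the tags read at $k$.

**Lemma 5.** *Consider a run of level $r$ from $k$, with $|e_k|\le B$ and $D\le\frac12\min\{B,\delta_2r\}$.*

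(a) *The run lasts at most $(N+1)T_{max}+H+2$. If it begins with a start, it is not released before $t_k+NT_{min}$.*

(b) *At each sample $l>k$ of the run, including a break, the decoded state $z_l$ exists. These states and the states $z_l^+$ of the run are within $K_1e^{-\bar\lambda(t_l-t_k)}B$ of $x_l$.*

(c) *If the run breaks at $l$, then $|y_l-Cz_l|>\beta r$. If it is released at $l$, then $|e_{l+1}|\le2K_1e^{-\bar\lambda(t_{l+1}-t_k)}B$.*

**Proof.** Suppose that the run writes at sample $l$, and put $\tau=t_{l+1}-t_l$. By (13), the point $\hat x_{l+1}=\varphi_\tau(\hat x_l^++v_l)$ is within $\delta_2r$ of $\varphi_\tau\hat x_l^+$ and within $2\eta r\le\delta_1r$ of $\varphi_\tau p$. Both labels are therefore read correctly, with $|s-\tau|\le\eta$ and $|s'-\tau|\le\varepsilon$. Only the residual test can fail, which proves the first part of (c).

By (5), replacing $s$ by $\tau$ in (14) changes the decoded state by $O(\eta r)$. Together with (13) and $D\le\eta r$, this gives
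$$z_{l+1}=\varphi_\tau z_l^++O(\eta r),\qquad x_{l+1}=\varphi_\tau x_l+O(\eta r).\tag{17}$$
If the run goes on, the recorded time is $\tau+O(\eta)$, and the recorded residual times $r$ is $C(x_{l+1}-z_{l+1})+O(\eta r)$. Consequently the record is emptied at least once in every interval of length $H+1$, and consecutive emptyings are at least one time unit apart.

After at most $N+1$ samples the counter is read as $N$. Consider the next emptying. By (17), during the following time $5h$ the states $z_l^+$ stay within $O(\eta r)\le\delta_1r$ of a single orbit. Since $T_{max}\le h$, Lemma 3 provides a sample in this period at which $z_l^+$ is clear. The run has ended by then. This proves the upper bound in (a), and the lower bound follows from the counter.

For (b), let the record be empty after sample $a$ and be emptied next at $a'$. Put $A=|z_a^+-x_a|$ and $\Delta(t)=\varphi_{t-t_{a'}}x_{a'}-\varphi_{t-t_{a'}}z_{a'}$. By (17),
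$$\Delta(t_a)=x_a-z_a^++O(\eta r),\qquad\Delta(t_l)=x_l-z_l+O(\eta r)\quad(a<l\le a').$$
Since $|\dot\Delta|\le\ell|\Delta|$, timing errors of size $O(\eta)$ change these values by $O(\eta(r+A))$. Lemma 4 thus applies to $x_{a'}$ with $\vartheta=O(\eta(r+A))$. With (10) it yields
$$|z_{a'}^+-x_{a'}|\le6K\theta A+O(\eta r)\le e^{-\bar\lambda(t_{a'}-t_a)}A+O(\eta r).$$
By iteration and (17), all errors of $z_l$ and $z_l^+$ after $a$ are at most $Ge^{-\bar\lambda(t_l-t_a)}A+O(\eta r)$.

If the run begins with a start, take $a=k$ and $A\le B$. Otherwise $r\le2B$ by (15), and so $|z_k^+-x_k|\le B+2r\le5B$. The first correction may use a false record, but its size is at most $\varepsilon r$. Up to and including it, the errors are therefore at most $6Ge^{-\bar\lambda(t_l-t_k)}B+O(\eta r)$.

In both cases all errors are bounded by $6G^2e^{-\bar\lambda(t_l-t_k)}B+O(\eta r)$. Since $r\le2\Lambda^2B$ and the duration is bounded independently of $\eta$, (b) follows for small $\eta$. One more flow interval gives the second part of (c). $\Box$

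At levels far below the true error, runs may break at every sample. The next lemma shows that the resulting jumps largely cancel. It is essential that $K_2$ does not depend on $T_{min}$ or $T_{max}$.

**Lemma 6.** *Let $r$ be a level with $D\le\delta_2r/2$. Suppose that $t_j-t_i\le H_2+1$ and that no action at the samples $i,\dots,j-1$ has a level above $r$. Then*
$$|\hat x_k-\varphi_{t_k-t_i}\hat x_i|\le K_2r,\qquad i\le k\le j.$$

**Proof.** Consider the samples in a time block of length $h$, of which there are at most $P$. The jumps of levels below $r$ and the errors $v_k$ have total size at most $P(2r/\Lambda+D)\le\delta_1r/4$. By (5) and (13), this has two consequences for consecutive actions of level $r$ in the block.

- After a start or a continuation, the next action reads the coarse label correctly, with a time within $\varepsilon$ of the elapsed time.
- After a release, the next action finds no coarse tag, because the released point is clear. This action is therefore a start.

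Since $N\ge P$, no release of level $r$ can follow a start of that level within the block. So the block contains at most one such release. Continuations preserve the sign, so successive starts have opposite signs. The partial sums of the terms $\pm\sigma rb$ in (16) are thus bounded by $2r$.

At a legible action of level $r$, other than the first action of that level in the block, $s$ exceeds the time elapsed since the previous such action by at most $3\varepsilon$. The remainders in (16) therefore sum to at most
$$\big(2\ell(2h+3P\varepsilon)+4P\varepsilon\big)r\le r.$$
Hence all partial sums of jumps in a block have norm at most $4r$. At most $(H_2+1)/h+1$ blocks are needed. Gronwall's inequality, applied to the integral form of (3), gives the claim. $\Box$

**Lemma 7.** *There is a constant $H_*$ with the following property. If $E>0$, $|e_i|\le E$ and $D\le c\delta_2E/(2\Lambda)$, then there is $j>i$ with $t_j-t_i\le H_*$ and $|e_j|\le e^{-\lambda(t_j-t_i)}E$.*

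**Proof.** Call a level *large* if it exceeds $cE$, and let $r_0$ be the highest level that is not large. Then $D\le\delta_2r_0/2$. By (5),
$$|\nu_{k+1}-\nu_k^+|\le2\ell T_{max}|\hat x_k^+-x_k|+2D.\tag{18}$$

*Step 1: breaks.* Suppose that a run of large level $r$ from a sample $k$ with $|e_k|\le K_3E$ breaks at $l$. It is claimed that $t_l-t_k\le H_3$, that $|e_l|\le K_4E$, and that the action at $l$ is a start of large level whose run is released.

Lemma 5 and $D\le\beta r/2$ give
$$cE<r\le2\beta^{-1}K_1K_3e^{-\bar\lambda(t_l-t_k)}E.$$
Hence $t_l-t_k\le H_3$ and $|e_l|\le K_1K_3E+2r\le K_4E$.

At sample $l-1$ one has $|Cz^+_{l-1}-y_{l-1}|\le2\varepsilon r$. So $|\nu_{l-1}^+|$ is within $4\varepsilon r\le r/4$ of $r$ by (13). Moreover,
$$|\hat x^+_{l-1}-x_{l-1}|\le2r+K_1K_3E\le3K_1K_3r/c.$$
By (11) and (18), $r/2\le|\nu_l|\le3r/2$. Because of (15), sample $l$ is not legible at any other level either. It is thus a start, at a level $r'\ge\Lambda r/2$. By Lemma 5, the residuals in the new run are at most $K_1K_4E+D\le2K_1K_4E\le\beta r'$. This run cannot break, and the claim follows.

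*Step 2: the first sample.* If sample $i$ is not legible at a large level, put $i'=i$. Otherwise follow the run from $i$, whose level satisfies $r\le2E$. If it breaks, apply Step 1 and go to Step 4. If it is released at $l$, put $i'=l+1$. When $t_{i'}-t_i\ge H_1$, Lemma 5(c) shows that $j=i'$ has the required property. In any case $|\nu_l^+|\le2\varepsilon r\le cE/4$ and $|\hat x_l^+-x_l|\le K_1E$, so that $|\nu_{i'}|\le cE/2$ by (18).

It remains to treat a sample $i'$ that is not legible at a large level and satisfies $t_{i'}-t_i\le H_1$ and $|e_{i'}|\le2K_1E$.

*Step 3: small innovations.* Let $j\ge i'$ be the first sample at which $t_j-t_{i'}\ge H_2$ or the action has a large level. Put $\Delta(t)=\varphi_{t-t_{i'}}\hat x_{i'}-\varphi_{t-t_{i'}}x_{i'}$, so that $|\Delta|\le2K_1G_2E$ on $[t_{i'},t_j]$. By Lemma 6 and $D\le\eta r_0$,
$$|e_k-\Delta(t_k)|\le(K_2+\tfrac12)r_0,\qquad|e_k|\le K_3E\qquad(i'\le k\le j).$$
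For $i'\le k<j$ one has $|\nu_k|\le\frac54r_0$, and therefore $|C\Delta(t_k)|\le(K_2+2)cE$.

If $t_j-t_{i'}\ge H_2$, then (7) and (11) give
$$|e_j|\le\big[2KK_1e^{-\kappa H_2}+(K+1)(K_2+2)c+2KK_1G_2\ell T_{max}\big]E\le\omega E.$$
Since $t_j-t_i\le H_1+H_2+1$, this is the assertion.

Otherwise the action at $j$ has a large level $r$, and it is a start. For $j=i'$ this holds by Step 2. For $j>i'$ one has $|\nu_{j-1}^+|\le4r_0$ and $|\hat x^+_{j-1}-x_{j-1}|\le2K_3E$. Then (18) gives $|\nu_j|\le4r_0+cE/4\le r/2$, which excludes (15). The run from $j$ is either released, or Step 1 applies to it.

*Step 4: a complete run.* In all remaining cases there is a start of large level at a sample $a$ whose run is released, with $t_a-t_i\le H_1+H_2+H_3$ and $|e_a|\le K_4E$. Let $j$ now be the sample after the release. Lemma 5 gives $t_j-t_a\ge NT_{min}$ and, with (12),
$$|e_j|\le2K_1K_4e^{-\bar\lambda(t_j-t_a)}E\le e^{-\lambda(t_j-t_i)}E.$$
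In every case $t_j-t_i$ is bounded by a constant, by Lemma 5(a). $\Box$

These lemmas lead to the main result.

**Theorem 1.** *For system (1), with $f$ globally Lipschitz and $1\le\operatorname{rank}C<n$, the following are equivalent.*

(i) *The system is incrementally strictly dissipative.*

(ii) *The system is exponentially detectable.*

(iii) *A static impulsive observer exists for some $0<T_{min}\le T_{max}$.*

*In this case, for every $\lambda>0$ below the detectability exponent there is $T_{max}>0$ such that, for every $T_{min}\in(0,T_{max}]$, there is a static impulsive observer with rate $\lambda$. Its reset map has the form*
$$g(\xi,y)=\xi-L(\xi,y)(C\xi-y)$$
*with a bounded, not necessarily continuous, matrix function $L$. No static impulsive observer has a rate above the detectability exponent.*

**Proof.** Lemma 1 gives the equivalence of (i) and (ii).

Assume (7) with $\kappa>\lambda$, and let $g$ be the map of Section 3.3. Put $L=(\xi-g)\nu^\intercal/|\nu|^2$ for $\nu\ne0$, and $L=0$ otherwise. By (16), $\|L\|\le2\Lambda^2$. Define
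$$E_k=\max\{e^{-\lambda t_k}|e(0)|,\ 2\Lambda D/(c\delta_2)\}.$$
If $E_0=0$, then $e\equiv0$. Otherwise, starting from $k=0$, Lemma 7 produces infinitely many samples, at most $H_*$ apart, at which $|e_k|\le E_k$. Between two of them there are at most $H_*/T_{min}$ resets, each with gain at most $2\Lambda^2$. The error in between is therefore bounded by a constant multiple of $E_k$. This proves (4).

Conversely, assume (4) and argue as in [7]. Take $d=0$, $v=0$, $\hat x(0)=q$ and $y_k=C\varphi_{t_k}q$. Applied to the solution $\varphi_tq$, estimate (4) shows that $\hat x(t)=\varphi_tq$. Up to any time $t$, the same data arise from the solution $\varphi_tp$ with $w_k=-C\Delta(t_k)$. By causality, (4) now gives (7) with $\kappa=\lambda$. $\Box$

**Remark 1.** The gain $\gamma$ must depend on $T_{min}$, for every system (1) and every reset map. Indeed, (4) forces $g(\xi,C\xi)=\xi$. Take periodic sampling with period $T_{min}$, $e(0)=0$, $d=0$ and $j=\lfloor(2\ell T_{min})^{-1/2}\rfloor$. For $k<j$, let $v_k$ be a fixed unit vector in $\ker C$ and let $w_k=Ce(t_k)$, so that the innovations vanish. Up to time $t_j$ the error differs from the accumulated $v_k$ by at most $\ell T_{min}j^2e^{\ell jT_{min}}<1$. Thus $D\le2$ and $|e(t_j)|\ge j-1$, so $\gamma\ge(j-1)/2$. A minimum time between measurements, as imposed in [5], is therefore unavoidable when reset errors are admitted.

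## 4 Limits of smooth and continuous-time corrections

The continuous-time counterpart of (3) is the full-order observer
$$\dot{\hat x}=F(\hat x,y),\qquad y=Cx+w,\qquad\dot x=f(x).\tag{19}$$
It is called ISS if $|e(t)|\le\beta_*(|e(0)|,t)+\gamma_*(\|w\|_\infty)$ for some $\beta_*\in\mathcal{KL}$ and $\gamma_*\in\mathcal K$. It is exponentially ISS if one can take $\beta_*(s,t)=Me^{-\lambda t}s$.

**Assumption 1.** It holds that $m=1$ and $f\in\mathcal C^1$. There are equilibria $p_-,p_+$ with outputs $y_-<y_+$ such that $\det f'(p_-)\det f'(p_+)>0$. No equilibrium has its output in $(y_-,y_+)$.

**Theorem 2.** *Under Assumption 1 the following statements hold.*

(a) *If $\ell T_{min}<\ln2$, no static impulsive observer has a reset map of class $\mathcal C^1$.*

(b) *No observer (19) with $F\in\mathcal C^1$ is exponentially ISS.*

(c) *If $n=2$ and both pairs $(f'(p_\pm),C)$ are observable, no observer (19) with locally Lipschitz $F$ is ISS.*

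**Proof.** Suppose that such an observer exists. In case (a), use periodic sampling with $\tau=T_{min}$ and put $\Psi(\xi,y)=\varphi_\tau g(\xi,y)-\xi$ and $f_0=\varphi_\tau-\mathrm{id}$. In the other cases put $\Psi=F$ and $f_0=f$. An exact estimate remains exact in the absence of disturbances, so
$$\Psi(\xi,C\xi)=f_0(\xi).\tag{20}$$
The zeros of $f_0$ are the equilibria, and $\det f_0'(p_\pm)$ has the sign of $\det f'(p_\pm)$. In case (a) this follows from $e^{\ell\tau}<2$, using (5) and $e^{A\tau}-I=A\int_0^\tau e^{As}\mathrm ds$.

Let the system rest at $p_\pm$ with the constant noise $y-y_\pm$. An observer initialized at a zero $\xi$ of $\Psi(\cdot,y)$ equals $\xi$ at all (sampling) times. Hence
$$\Psi(\xi,y)=0\ \Longrightarrow\ |\xi-p_\pm|\le\gamma_*(|y-y_\pm|),\tag{21}$$
with $\gamma_*(s)=\gamma s$ in case (a). Let $\Omega$ be an open ball containing all these zeros for $y\in[y_-,y_+]$. For $y\in(y_-,y_+)$ consider the Brouwer degree
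$$\mathcal I(y)=\deg\big(\Psi(\cdot,y),\ \Omega\cap\{\xi:C\xi>y\},\ 0\big).$$
By (20) and Assumption 1 there are no zeros on the boundary, so $\mathcal I$ is constant. It will be shown that, for $y$ close to $y_\pm$,
$$\mathcal I(y)\ne0\iff(-1)^n\det f'(p_\pm)\,(y-y_\pm)<0.\tag{22}$$
The right-hand side holds near exactly one endpoint, which is a contradiction. Write $(p,\bar y)$ for either pair $(p_\pm,y_\pm)$.

*Cases (a) and (b).* Put $J=\partial_\xi\Psi(p,\bar y)$. Differentiating the exponential estimate with respect to the initial state shows that $I+J$ is Schur in case (a) and $J$ is Hurwitz in case (b). In both cases $(-1)^n\det J>0$. By (21) and the implicit function theorem, for $y$ near $\bar y$ the map $\Psi(\cdot,y)$ has exactly one zero $\xi(y)$. This zero is nondegenerate, and $\xi'(\bar y)=-J^{-1}\partial_y\Psi$. Differentiating (20) gives
$$\det f_0'(p)=\det(J+\partial_y\Psi\,C)=\det J\,\big(1-C\xi'(\bar y)\big).$$
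Consequently
$$C\xi(y)-y=-\frac{\det f_0'(p)}{\det J}(y-\bar y)+o(y-\bar y),$$
which proves (22).

*Case (c).* Choose coordinates with $p=0$, $\bar y=0$ and $C=(1,0)$. Select a constant gain $L_0$ such that $f'(0)-L_0C$ is Hurwitz, and put $F_0(\xi,y)=f(\xi)+L_0(y-C\xi)$. The preceding local computation applies to $F_0$. In view of (21), it suffices to show that, for a small $\rho>0$ and all sufficiently small $y\neq0$, the fields $F(\cdot,y)$ and $F_0(\cdot,y)$ have the same degree on the right half-disc with center $(y,0)$ and radius $\rho$.

On the diameter both fields equal $f$. Their rotations along the semicircle therefore differ by a multiple of $2\pi$, which depends continuously on $y$. It remains to prove that the rotations agree for $y=0$.

Let $V$ be either $F(\cdot,0)$ or $F_0(\cdot,0)$, with flow $\Phi_t$. Observability means $\partial f_1/\partial x_2(0)\ne0$. So for some $\rho_1>0$ the segments $\{0\}\times(0,\rho_1)$ and $\{0\}\times(-\rho_1,0)$ are transversal to $V$. Take $\rho$ so small that solutions starting on the circle $|\xi|=\rho$ remain in $|\xi|<\rho_1$ and converge uniformly to $0$. As in [17], consider on the right semicircle the chord direction
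$$\frac{\Phi_t\xi-\xi}{|\Phi_t\xi-\xi|},\qquad t\in[0,\infty].$$
This is a homotopy from $V/|V|$ to $-\xi/\rho$.

At an endpoint $u=(0,\pm\rho)$ the chord direction never equals $u/\rho$. For $t=0$ this follows from transversality. For $0<t<\infty$ it would mean that the orbit of $u$ returns to its transversal beyond $u$. Intersections of a planar orbit with a transversal are monotone [18, Ch. VII], so the first return $u'$ would lie beyond $u$. The orbit arc from $u$ to $u'$ and the segment $[u,u']$ would then form a Jordan curve. This curve separates the subsequent orbit from the part of the transversal between $0$ and $u$, and hence from $0$. That contradicts convergence.

Since the direction $u/\rho$ is omitted, the angle swept at each endpoint is determined by the initial and final directions $f(u)/|f(u)|$ and $-u/\rho$. The homotopy now determines the rotation of $V$ along the semicircle from $f$ alone. The two rotations are therefore equal. $\Box$

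## 5 Illustration example

Both theorems apply to the system
$$\dot x_1=\psi(x_2),\qquad\dot x_2=\chi(x_2)-x_1,\qquad y=x_1,\tag{23}$$
where $\psi(s)=s^3-s$ and $\chi(s)=s^2+s/2$ on $[-2,2]$. The two functions are extended smoothly so that they are affine on each component of $\{|s|\ge3\}$ and $\psi'\ge1$ for $|s|\ge2$. The vector field is smooth and globally Lipschitz.

The equilibria are $(0,0)$, $(1/2,-1)$ and $(3/2,1)$, with Jacobian determinants $-1$, $2$ and $2$. The last two satisfy Assumption 1 and have observable linearizations.

**Lemma 8.** *System (23) is exponentially detectable with every rate.*

**Proof.** It suffices to find $A,\tau$ with $|\Delta(0)|\le A\max_{[0,\tau]}|\Delta_1|$ for all pairs of solutions. Indeed, (7) then follows for $t\ge\tau$ by applying this bound on $[t-\tau,t]$, and for $t\le\tau$ from (5).

Suppose instead that there are pairs with $\max_{[0,k]}|\Delta_1|<|\Delta(0)|/k$ for $k=1,2,\dots$ Along a subsequence, $\Delta/|\Delta(0)|$ converges locally uniformly to $(0,\zeta)$, where $|\zeta(0)|=1$ and $|\dot\zeta|\le\ell|\zeta|$. Thus $\zeta$ never vanishes.

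Let $a(s,s')$ be the divided difference of $\psi$, with $a(s,s)=\psi'(s)$. It is bounded, vanishes exactly when $s^2+ss'+s'^2=1$, and is at least $1/5$ when $\max\{|s|,|s'|\}\ge3$. Let $a_k(t)$ be its value at the second components of the $k$th pair. From $\dot\Delta_1=a_k\Delta_2$ it follows that
$$\int_Ia_k\zeta\,\mathrm dt\to0\quad\text{for every bounded interval }I\subset[0,\infty).\tag{24}$$

Suppose that the initial states are unbounded. Dividing the corresponding solutions by their initial norms gives, in the limit, a nonzero solution of (23) with $\psi,\chi$ replaced by their piecewise linear homogeneous limits. Its second component cannot vanish identically, since then the first would vanish too. Hence $a_k\ge1/5$ on some fixed interval along a subsequence, contradicting (24).

The pairs therefore converge, along a subsequence, to two solutions with a common first component $x_1$. By (24), their second components satisfy $s^2+ss'+s'^2=1$ for all $t\ge0$. Put $u=-(s+s')$ and $q=s-s'$. Then
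$$q^2=4-3u^2,\qquad\dot q=(\tfrac12-u)q,\qquad3u\dot u=(u-\tfrac12)(4-3u^2).$$
The last identity shows that $u$ never vanishes. As a bounded solution of a scalar autonomous equation, $u$ converges. Since $q$ does not change sign, $s$ and $s'$ have limits $s_\infty$ and $s'_\infty$.

Averaging the second equation of (23) over $[t,t+1]$ shows that the averages of $x_1$ tend to $\chi(s_\infty)=\chi(s'_\infty)$. Since $\dot x_1\to\psi(s_\infty)=\psi(s'_\infty)$, this last limit must be zero. The function $\chi$ is injective on $\{-1,0,1\}$, so $s_\infty=s'_\infty\in\{-1,0,1\}$. This contradicts $3s_\infty^2=1$. $\Box$

By Theorem 1, system (23) has static impulsive observers of every exponential rate under sufficiently frequent sampling. By Theorem 2, their reset maps cannot be $\mathcal C^1$ when $\ell T_{min}<\ln2$, and there is no locally Lipschitz ISS observer (19), whatever its speed of convergence. The necessary condition of [7] is thus not sufficient for such continuous-time observers, even for a smooth, observable planar system without inputs. In particular, the impulsive observers of (23) do not arise by emulating an observer of that class.

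## 6 Conclusions

For autonomous, globally Lipschitz systems with linear output, incremental strict dissipativity is exactly the condition under which one model copy and a static reset give a robust exponential observer. The restriction to this architecture costs nothing in the supremum of achievable rates. Smooth corrections are subject to an additional index condition, which static impulsive corrections escape.

Theorem 1 is an existence result. Its constants are very conservative, and the ISS gain is not optimized. Three questions remain open: whether a continuous reset map always suffices, whether the minimum sampling interval can be dropped when $v=0$, and whether the construction extends to systems with known inputs.
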